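# Momentum LMS Prediction without Excitation: Exact Worst-Case Error and the Optimality of LMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive predictors often run under feedback, with drifting parameters and no guarantee of excitation. For this setting, Jin, Zheng and Guo bounded the excess prediction error of the projected momentum least mean squares (MLMS) algorithm. Their bound contains the ratio $\beta/\mu$ of momentum to step-size. We remove this term and prove a lower bound that matches within the factor $(1+\beta)/(1-\beta)$ as the parameter set grows. For regressors of constant norm and bounded parameter jumps, we find the worst-case error exactly. Without drift it equals
$$\frac{\sigma^2s^2}{1-(\beta+s)^2},\qquad s^2=\frac{\bar\mu(1+\beta)}2,$$
where $\sigma^2$ bounds the noise variance and $\bar\mu$ is the normalized step-size. We also obtain an exact formula for general linear momentum filters. Each of them is strictly worse in the worst case than LMS with the same effective step-size.

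## 1. Introduction

When an adaptive predictor runs inside a feedback loop, its regressors depend on past noise and need not be rich enough to identify the parameters. The natural performance measure is then the averaged prediction error, which can be small even when the parameter error is large. This paper determines how momentum (Polyak, 1964) affects that error.

For stationary or independent data, much is known. MLMS with a small step-size $\mu$ behaves like LMS with step-size $\mu/(1-\beta)$ (Tugay and Tanik, 1989; Yuan et al., 2016; see also Roy and Shynk, 1990). For drifting strongly convex losses, Sahu et al. (2026) gave upper and lower bounds on the order of the momentum penalty. Strong convexity acts there as an excitation condition. Banman et al. (2022) showed that shifting covariates can make momentum diverge.

Without statistical assumptions, worst-case bounds for plain LMS are classical (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). Constant momentum is also known to preserve the order of regret in online convex optimization (Alacaoglu et al., 2020).

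The closest work is that of Jin et al. (2026, Section 4.3). They considered projected MLMS with martingale noise, bounded adapted regressors and mean parameter drift $\xi$, and obtained
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}(y_{k+1}-\hat y_{k+1})^2\le\sigma^2+O\Big(\mu\sigma^2+\frac\beta\mu+\beta\sigma+\frac\xi\mu\Big)\quad\text{a.s.}\tag{1}$$
No lower bound accompanies (1), and it approaches the noise level only if $\beta=o(\mu)$. In the MLMS settings reported in their experiments, however, $\beta/\mu$ lies between $0.6$ and $0.99$. Our contributions are as follows.

- First, we replace (1) by an explicit bound without the terms $\beta/\mu$ and $\beta\sigma$, and we construct data that nearly attain it. For regressors of constant norm and bounded jumps, the two bounds coincide.
- Second, we solve the same problem for all linear momentum filters with geometrically decaying memory, and show that LMS is the unique best one.
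- Finally, we show that the exact error contains a term of order $\mu^{3/2}$ that deterministic regressors cannot produce.

The upper bounds build on the energy argument for LMS and on the treatment of drift by Zinkevich (2003). The construction uses regressors almost orthogonal to the parameter error, as in the known mechanisms of parameter drift and bursting (Sethares et al., 1986; Tsakalis, 1997). The new step is to show that such regressors can reproduce any bounded error process that meets one average energy constraint. This resembles the lossless S-procedure (Megretski and Treil, 1993), and it is what makes the constants exact.

Section 2 formulates the problem and Section 3 describes the algorithms. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem formulation

We study the model
$$y_{k+1}=\varphi_k^\top\theta_k+v_{k+1},\qquad \varphi_k,\theta_k\in\mathbb R^m,\quad k\ge0.$$
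Given an estimate $\hat\theta_k$, the prediction is $\hat y_{k+1}=\varphi_k^\top\hat\theta_k$. Its error is
$$e_k=y_{k+1}-\hat y_{k+1}=\varepsilon_k+v_{k+1},\qquad \varepsilon_k=\varphi_k^\top(\theta_k-\hat\theta_k).$$

### 2.1 Notations and assumptions

**Notations.** Let $\mathcal D=[-L,L]^m$, let $\pi_{\mathcal D}$ be the Euclidean projection onto $\mathcal D$, and put $\Delta_k=\theta_k-\theta_{k-1}$. For a function of the frequency $\omega$, the symbol $\int$ denotes its mean over $[-\pi,\pi]$.

**Assumption 1.** $\{v_k,\mathcal F_k\}$ is a martingale difference sequence. Almost surely, $\mathbb E[v_{k+1}^2\mid\mathcal F_k]\le\sigma^2$ and $\sup_k\mathbb E[v_{k+1}^4\mid\mathcal F_k]<\infty$, where $\sigma>0$.

**Assumption 2.** $\varphi_k$ and $\theta_k$ are $\mathcal F_k$-measurable, and almost surely
$$C_0\le\|\varphi_k\|\le C,\qquad\theta_k\in\mathcal D,\qquad\|\Delta_k\|\le J,\qquad\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\|\Delta_k\|\le\xi .$$
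Here $C>0$, $0\le C_0\le C$, $0<J\le\infty$ and $\xi\ge0$.

The setting of (1) corresponds to $C_0=0$ and $J=\infty$.

**Definition 1.** The *worst-case excess error* $\mathcal E$ of an algorithm is the smallest number such that
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}e_k^2\le\sigma^2+\mathcal E\quad\text{a.s.}$$
for all data satisfying Assumptions 1 and 2.

The drift will enter through
$$q=C^2L\sqrt m\,\xi .$$
Every limit $L\to\infty$ below is taken with $q$ fixed, together with all constants other than $L$ and $\xi$. By scaling, this is the same as fixing $\mathcal D$ and letting $\sigma\to0$, with $\xi$ proportional to $\sigma^2$ and $J$ proportional to $\sigma$.

## 3. The MLMS Algorithm and General Momentum Filters

Fix $\mu,\delta>0$ and $0\le\beta<1$, and set
$$\alpha_k=\frac{\mu}{\delta+\|\varphi_k\|^2},\qquad w_k=\alpha_ke_k\varphi_k .$$
The projected MLMS algorithm of Jin et al. (2026) is
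$$\hat\theta_{k+1}=\pi_{\mathcal D}\big[\hat\theta_k+w_k+\beta(\hat\theta_k-\hat\theta_{k-1})\big],\qquad\hat\theta_{-1}=\hat\theta_0=0.\tag{2}$$

More generally, a *momentum filter* is a geometrically decaying real sequence $h=(h_j)_{j\ge0}$ with $H=\sum_jh_j>0$. Its *free recursion* is $\hat\theta_{k+1}=\hat\theta_k+\sum_{j=0}^kh_jw_{k-j}$, with $\hat\theta_0=0$. MLMS has $h_j=\beta^j$. Nesterov momentum has $h_0=1+\beta$ and $h_j=\beta^{j+1}$ for $j\ge1$.

With $t_j=\sum_{i\ge j}h_i$, the free recursion becomes
$$z_{k+1}=z_k+Hw_k,\qquad\hat\theta_k=z_k-\sum_{j=1}^kt_jw_{k-j},\qquad z_0=0.\tag{3}$$
For MLMS, $z_k$ is the usual auxiliary sequence of heavy-ball analysis (Ghadimi et al., 2015).

**Definition 2.** An *implementation* of $h$ is any algorithm that agrees with (3) for as long as $z_k$ and $\hat\theta_k$ in (3) have stayed in $\mathcal D$. The *$z$-projected implementation* replaces the first equation of (3) by $z_{k+1}=\pi_{\mathcal D}[z_k+Hw_k]$.

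In particular, (2) is an implementation of $h_j=\beta^j$.

Define the normalized step-size, the effective step-size and the drift level by
$$\bar\mu=\frac{\mu C^2}{\delta+C^2},\qquad a=\bar\mu H,\qquad b=\frac qa .$$
Let $\ell(r)=\mu r/(\delta+r^2)$, let $r_*$ maximize $\ell$ on $[C_0,C]$, and put
$$\kappa=\ell(r_*)^2/\ell(C)^2\ge1 .$$
We have $\kappa=1$ if the regressors have constant norm ($C_0=C$) or if $\delta\ge C^2$.

The filter enters through
$$f(\omega)=\frac{\bar\mu}2\sum_{j\in\mathbb Z}t_{|j|}e^{\mathrm ij\omega},\qquad\rho=\max_\omega f(\omega).$$
The function $f$ is real, even and smooth, and $\int f=a/2$. When $\rho<1$, set
$$\Lambda=\frac{\kappa a\sigma^2/2+b}{1-\rho}.$$
For MLMS, with $s=\sqrt{\bar\mu(1+\beta)/2}$, these quantities are
$$a=\frac{\bar\mu}{1-\beta},\qquad f(\omega)=\frac{s^2}{|1-\beta e^{\mathrm i\omega}|^2},\qquad\rho=\frac{s^2}{(1-\beta)^2}.\tag{4}$$

**Remark 1.** For MLMS, $\rho<1$ means $\beta+s<1$, or $\bar\mu<2(1-\beta)^2/(1+\beta)$. This is the circle-criterion condition of Ugrinovskii et al. (2022) in the limit where the lower sector bound is zero.

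## 4. Main Results

### 4.1 The Case of Projected MLMS

Suppose $\beta+s<1$. For $S>0$ and $B\ge0$, the equation
$$S\big[(\gamma-\beta)^2-s^2\big]=B(1-\gamma^2)\tag{5}$$
has exactly one root $\gamma\in[\beta+s,1)$. Indeed, on $[\beta+s,1]$ the left side increases from zero, while the right side is nonincreasing and ends at zero. Define the continuous function
$$\Psi(S,B)=\frac{(\gamma-\beta)^2S}{1-\gamma^2}=B+\frac{s^2S}{1-\gamma^2}.$$

**Theorem 1.** *Let $\beta+s<1$. For every $m$, $L$, $\xi$ and $J$, algorithm (2) satisfies*
$$\mathcal E\le\Psi\Big(\kappa\sigma^2,\frac{1+\beta}{1-\beta}\,b\Big)\le\frac{1+\beta}{1-\beta}\,\Lambda .$$
*If $J<\infty$ or $q=0$, then also*
$$\limsup_{L\to\infty}\mathcal E\le\Psi(\kappa\sigma^2,b)\le(1+\beta)\Lambda .$$

For any fixed $\beta<1$ and small $\mu$, the excess in (1) is therefore $O(\mu\sigma^2+\xi/\mu)$. The next theorem limits any further improvement.

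**Theorem 2.** *Let $m\ge2$ and $\beta+s<1$. Every implementation of MLMS satisfies*
$$\liminf_{L\to\infty}\mathcal E\ge\max\{\Lambda,\Psi(\sigma^2,b)\}.$$
*Consequently, if $\kappa=1$ and either $J<\infty$ or $q=0$, then algorithm (2) has*
$$\lim_{L\to\infty}\mathcal E=\Psi(\sigma^2,b).$$
*For $q=0$ this limit is*
$$\frac{\sigma^2s^2}{1-(\beta+s)^2}.\tag{6}$$

**Remark 2.** When $\kappa>1$, or when $J=\infty$ and $q>0$, we do not determine the exact constant for (2). The remaining factor is at most $(1+\beta)/(1-\beta)$. In the regime $\beta=O(\mu)$ of Jin et al. (2026), it is $1+O(\mu)$. Thus $\Lambda$ is the exact leading term over their whole data class.

### 4.2 The Case of General Momentum Filters

For $\tau>\rho$, let $G(\tau)=\exp\int\log(\tau-f)$. When $\rho<1$, define
$$\Psi_h(S,B)=\inf_{\rho<\tau<1}\frac{S\,[\tau-G(\tau)]+B}{1-\tau}.$$

**Theorem 3.** *Let $m\ge2$, and let $h$ be a momentum filter with $a<2$.*

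1. *If $\rho<1$, the $z$-projected implementation satisfies $\mathcal E\le\Psi_h(\kappa\sigma^2,b)$ for every $L$ and $J$.*
2. *If $\rho<1$, every implementation satisfies $\liminf_{L\to\infty}\mathcal E\ge\max\{\Lambda,\Psi_h(\sigma^2,b)\}$.*
3. *If $\rho\ge1$, every implementation satisfies $\lim_{L\to\infty}\mathcal E=\infty$.*

For $\kappa=1$, parts 1 and 2 give the exact limit, with no restriction on the jumps. For every $\kappa$, they also decide whether any filter improves on LMS.

**Corollary 1.** *Let $m\ge2$ and $0<a<2$. Projected LMS with effective step-size $a$ has*
$$\lim_{L\to\infty}\mathcal E=\mathcal E_{\rm LMS}(a):=\frac{\kappa a\sigma^2/2+q/a}{1-a/2}.$$
*If a filter has the same $a$ and $h_j\ne0$ for some $j\ge1$, then each of its implementations has $\liminf_{L\to\infty}\mathcal E>\mathcal E_{\rm LMS}(a)$. For $q>0$, the smallest limiting error over all filters and all $a\in(0,2)$ is*
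$$q+\sqrt{q^2+2\kappa\sigma^2q},$$
*and only LMS attains it.*

### 4.3 The Role of Feedback

Let $\kappa=1$ and $q=0$. At equal effective step-size, the worst-case errors of LMS and MLMS are respectively
$$\frac{\sigma^2s^2}{1-\beta^2-s^2}\qquad\text{and}\qquad\frac{\sigma^2s^2}{1-\beta^2-s^2-2\beta s}.\tag{7}$$
For fixed $\beta>0$, the second equals $\frac{a\sigma^2}2\big(1+\frac{2\beta s}{1-\beta^2}+O(\mu)\big)$. Its correction of order $\mu^{3/2}$ disappears when the regressors are fixed in advance.

**Proposition 1.** *Consider the free recursion (3) with $\rho\le1/2$, under Assumption 1. Let the parameter be a fixed vector, and let the regressors be deterministic with norm $C$. Then*
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\varepsilon_k^2\le\sigma^2\Big(\frac a2+K\bar\mu^2\Big),$$
*where $K$ depends only on $h$.*

**Remark 3.** In the data that attain $\Psi$, the regressors make the predictable part of each correction point along the previous update. The updates then form an autoregression with pole $\gamma$ instead of $\beta$. Equation (5) gives the largest pole that the noise and drift can sustain.

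## 5. Numerical Values

The table evaluates (7), in units of $\sigma^2$. The first three rows use the values of $(\mu,\beta)$ from the experiments of Jin et al. (2026), with $\bar\mu=\mu$.

| $\bar\mu$ | $\beta$ | MLMS | LMS with the same $a$ |
|---|---|---|---|
| 0.10 | 0.099 | 0.062 | 0.059 |
| 0.25 | 0.15 | 0.200 | 0.172 |
| 0.35 | 0.30 | 0.574 | 0.333 |
| 0.01 | 0.90 | 1.878 | 0.053 |

These worst-case values do not contradict those experiments. The experiments use particular data and compare the algorithms at equal $\mu$, which gives MLMS the larger effective step-size.

## 6. Conclusion

The term $\beta/\mu$ in the excitation-free prediction bound is unnecessary whenever $\beta+s<1$. Momentum nevertheless has a strictly positive worst-case cost, which we computed exactly for regressors of constant norm and bounded jumps. No other linear momentum filter avoids such a cost. The exact constant for algorithm (2) with $\kappa>1$, or with unrestricted jumps, remains open.

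## Appendix A. Preliminaries

Replacing $\varphi_k,\theta_k,\delta$ by $\varphi_k/C,\ C\theta_k,\ \delta/C^2$ leaves $e_k$, $\bar\mu$, $\kappa$ and $q$ unchanged. We therefore take $C=1$. Put $R=L\sqrt m$, so that $q=R\xi$ and $\|\theta\|\le R$ on $\mathcal D$. Then
$$\bar\mu\le\alpha_k\le\mu/\delta,\qquad\alpha_k\|\varphi_k\|^2\le\bar\mu,\qquad\alpha_k^2\|\varphi_k\|^2\le\kappa\bar\mu^2 .$$

Write $w_k=\bar\mu(g_k+\zeta_k)$, where $g_k=\alpha_k\varepsilon_k\varphi_k/\bar\mu$ and $\zeta_k=\alpha_kv_{k+1}\varphi_k/\bar\mu$. Set
$$Y_n=\frac1n\sum_{k<n}\frac{\alpha_k}{\bar\mu}\varepsilon_k^2,\qquad N_n=\frac1n\sum_{k<n}\|\zeta_k\|^2 .$$
The averages of $\varepsilon_k^2$ and of $\|g_k\|^2$ are both at most $Y_n$.

**Lemma 1** (Lai and Wei, 1982, Lemma 2). *Let $\{M_k,\mathcal F_k\}$ be a martingale difference sequence with $\sup_k\mathbb E[M_{k+1}^2\mid\mathcal F_k]<\infty$ a.s., and let $\psi_k$ be $\mathcal F_k$-measurable. Then*
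$$\sum_{k<n}\psi_kM_{k+1}=O(1)+o\Big(\sum_{k<n}\psi_k^2\Big)\quad\text{a.s.}$$

Applied to $v_{k+1}^2-\mathbb E[v_{k+1}^2\mid\mathcal F_k]$, the lemma gives $\limsup\frac1n\sum_{k<n}v_{k+1}^2\le\sigma^2$. Hence $\limsup N_n\le\kappa\sigma^2$.

Let $o_n$ denote any quantity that is almost surely $o(1+Y_n)$. By the lemma, $\frac1n\sum_{k<n}\psi_kv_{k+1}=o_n$ whenever $\frac1n\sum_{k<n}\psi_k^2=O(1+Y_n)$. In particular,
$$\frac1n\sum_{k<n}e_k^2\le\sigma^2+Y_n+o_n,$$
so for the upper bounds it suffices to bound $\limsup Y_n$.

For a general filter, define
$$\Gamma_k=\frac1{\bar\mu}\Big[\alpha_ke_k\varepsilon_k-\frac H2\|w_k\|^2-\sum_{j=1}^kt_jw_k^\top w_{k-j}\Big].\tag{8}$$
Since $w_k^\top(\theta_k-\hat\theta_k)=\alpha_ke_k\varepsilon_k$, the second equation of (3) gives
$$\|z_k+Hw_k-\theta_k\|^2=\|z_k-\theta_k\|^2-2a\Gamma_k.\tag{9}$$
With $\hat w_n(\omega)=\sum_{k<n}(g_k+\zeta_k)e^{\mathrm ik\omega}$, Parseval's identity gives
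$$\sum_{k<n}\Gamma_k=\sum_{k<n}\frac{\alpha_k}{\bar\mu}e_k\varepsilon_k-\int f\,\|\hat w_n\|^2.\tag{10}$$

We also need the classical spectral factorization. For $\tau>\rho$, the Fourier coefficients $l_j$ of $\log(\tau-f)$ are real and absolutely summable. Put $W_\tau(\omega)=\exp\sum_{j\ge1}l_je^{\mathrm ij\omega}$. Then
$$\tau-f=G(\tau)|W_\tau|^2.\tag{11}$$
Both $W_\tau$ and $1/W_\tau$ are absolutely summable power series in $e^{\mathrm i\omega}$, with real coefficients and constant term $1$. Jensen's inequality gives $\tau-G(\tau)\ge a/2>0$.

## Appendix B. Proofs of the Upper Bounds

**Proof of Theorem 1.** Put $d_k=\hat\theta_k-\hat\theta_{k-1}$, $p_0=0$ and $p_{k+1}=\beta d_k+w_k$. The projection is nonexpansive, so $\|d_k\|\le\|p_k\|$. Define
$$V_k(\theta)=\|\hat\theta_k-\theta\|^2-\beta\|\hat\theta_{k-1}-\theta\|^2-(1-\beta)\|\theta\|^2 .$$
This function is uniformly bounded on $\mathcal D$. It is affine in $\theta$, with gradient $-2(\hat\theta_k-\beta\hat\theta_{k-1})$.

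Expand $\|\hat\theta_{k+1}-\theta_k\|^2\le\|\hat\theta_k-\theta_k+p_{k+1}\|^2$ and substitute
$$2d_k^\top(\hat\theta_k-\theta_k)=\|\hat\theta_k-\theta_k\|^2-\|\hat\theta_{k-1}-\theta_k\|^2+\|d_k\|^2 .$$
This yields
$$2\alpha_ke_k\varepsilon_k\le V_k(\theta_k)-V_{k+1}(\theta_k)+\|p_{k+1}\|^2+\beta\|p_k\|^2 .$$
Summing over $k<n$ and dividing by $2n\bar\mu$, we obtain
$$Y_n\le s^2P_n+B_n+o_n,\tag{12}$$
where
$$P_n=\frac1{n\bar\mu^2}\sum_{k=1}^n\|p_k\|^2,\qquad B_n=\frac1{n\bar\mu}\sum_{k=1}^n\|\hat\theta_k-\beta\hat\theta_{k-1}\|\,\|\Delta_k\| .$$

Since $\|p_{k+1}\|\le\beta\|p_k\|+\|w_k\|$, we have $P_n=O(1+Y_n)$. For $\beta<\gamma\le1$, the Cauchy–Schwarz inequality gives
$$\|\beta d_k+\bar\mu g_k\|^2\le\gamma\beta\|p_k\|^2+\frac{\gamma}{\gamma-\beta}\,\bar\mu^2\|g_k\|^2 .$$
In $\|p_{k+1}\|^2$, the cross term between $\beta d_k+\bar\mu g_k$ and $\bar\mu\zeta_k$ averages to $o_n$. Hence
$$(1-\gamma\beta)P_n\le\frac\gamma{\gamma-\beta}Y_n+\kappa\sigma^2+o_n.\tag{13}$$

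Let $B$ be a constant with $\limsup B_n\le B$. Put $S=\kappa\sigma^2$, and take $\gamma$ from (5). After substituting (13) into (12), the coefficient of $Y_n$ on the right is
$$\frac{s^2\gamma}{(\gamma-\beta)(1-\gamma\beta)}\le\frac{\gamma(\gamma-\beta)}{1-\gamma\beta}<1 .$$
The pair $Y=\Psi(S,B)$, $P=S/(1-\gamma^2)$ satisfies (12) and (13) with equality when $B_n=B$ and $o_n=0$. Therefore
$$\limsup Y_n\le\Psi(S,B),\qquad\limsup P_n\le S/(1-\gamma^2).\tag{14}$$
The same pair satisfies
$$P=(\beta\sqrt P+\sqrt Y)^2+S\le\beta P+\frac{Y}{1-\beta}+S.$$
Combining this with $Y=s^2P+B$ and (4) gives
$$\Psi(S,B)\le\frac{(1+\beta)aS/2+B}{1-\rho}.\tag{15}$$

Because $\|\hat\theta_k-\beta\hat\theta_{k-1}\|\le(1+\beta)R$, we may take $B=\frac{1+\beta}{1-\beta}b$. This proves the first assertion, and also the second when $q=0$. By (14), it further shows that $\limsup P_n\le K$ for a constant $K$ independent of $L$.

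If $J<\infty$, use instead $\|\hat\theta_k-\beta\hat\theta_{k-1}\|\le(1-\beta)R+\beta\|p_k\|$. Since $\|\Delta_k\|^2\le J\|\Delta_k\|$, the Cauchy–Schwarz inequality gives $\limsup B_n\le b+\beta\sqrt{KJ\xi}$. As $L\to\infty$ we have $\xi\to0$. The second assertion now follows from (14), (15) and the continuity of $\Psi$. ∎

**Proof of Theorem 3, part 1.** Put $V_k(\theta)=\|z_k\|^2-2z_k^\top\theta$. By (9) and nonexpansiveness, $2a\Gamma_k\le V_k(\theta_k)-V_{k+1}(\theta_k)$. Since $\|z_k\|\le R$, summation gives
$$\limsup\frac1n\sum_{k<n}\Gamma_k\le\frac{R\xi}a=b.$$
Fix $\tau\in(\rho,1)$. By (10) and (11),
$$Y_n\le b+\frac\tau n\int\|\hat w_n\|^2-\frac{G(\tau)}n\int\|W_\tau\hat w_n\|^2+o_n .$$

The first integral, divided by $n$, is at most $Y_n+N_n+o_n$. For $k<n$, the $k$th coefficient of $W_\tau\hat w_n$ has the form $\zeta_k+\chi_k$, where $\chi_k$ is $\mathcal F_k$-measurable. Young's convolution inequality gives $\frac1n\sum_{k<n}\|\chi_k\|^2=O(1+Y_n)$. So the second integral, divided by $n$, is at least $N_n+o_n$. Thus
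$$(1-\tau)Y_n\le b+[\tau-G(\tau)]N_n+o_n .$$
Take the upper limit, and then the infimum over rational $\tau$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Realizing a prescribed error process

Let $v_1,v_2,\dots$ be independent and uniform on $\{\pm\sigma\}$. A *program* is a sequence $(r_k,\varepsilon_k)_{k\ge0}$ with two properties:

- each $r_k\in\{r_*,1\}$ is deterministic;
- each $\varepsilon_k$ is a function of $v_1,\dots,v_k$, and the $\varepsilon_k$ are uniformly bounded.

Put $e_k=\varepsilon_k+v_{k+1}$ and $\bar w_k=\ell(r_k)e_k$. Define $\bar\Gamma_k$ by (8), with the scalars $\bar w_k$ in place of $w_k$ and with $\alpha_k=\mu/(\delta+r_k^2)$. The program has *cost* $B$ and *gain* $Q$ if, in probability as $T\to\infty$,
$$\frac1T\sum_{k<T}\bar w_k\to0,\qquad\frac1T\sum_{k<T}\bar\Gamma_k\to B,\qquad\frac1T\sum_{k<T}\varepsilon_k^2\to Q .$$
By boundedness, these limits then also hold in $L_1$.

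**Lemma 2.** *Let $m\ge2$ and $a<2$. If some program has cost $b$ and gain $Q$, then every implementation of $h$ satisfies $\liminf_{L\to\infty}\mathcal E\ge Q$.*

**Proof.** We construct data for the free recursion under which $z_k$ and $\hat\theta_k$ never leave $\mathcal D$. All implementations then make the same errors. The filtration is the one generated by the noise.

Fix $\eta\in(0,1/4)$ and an integer $T\ge1$. The letter $K$ denotes constants independent of $\eta$, $T$ and $L$. Constants in $O(\cdot)$ may depend on $\eta$ and $T$, but not on $L$, the time or the sample point.

Every $|\bar w_k|$ used below is at most the largest of $1$, $\bar\mu\sigma$ and the bound for the program. Consequently $\|z_k-\hat\theta_k\|\le K$ and $|\bar\Gamma_k|\le K$.

*Step 1: reduction to a scalar system.* Let $u=m^{-1/2}(1,\dots,1)^\top$, and let $u_\perp$ be a unit vector orthogonal to $u$. All vectors will lie in the plane of $u$ and $u_\perp$. Put
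$$x_k=u_\perp^\top z_k,\qquad U_k=\|z_k-\theta_k\|^2 .$$
Suppose that $\theta_k=\pm Ru$ and that
$$|u^\top z_k|\le(1-\eta/2)R,\qquad x_k=O(1).\tag{16}$$
For large $L$, both $z_k$ and $\hat\theta_k$ then lie in $\mathcal D$. Moreover, $\theta_k-\hat\theta_k$ has a $u$-component of size at least $\eta R/3$ and a $u_\perp$-component of size $O(1)$.

Let $r_k\in\{r_*,1\}$ and $|\varepsilon_k|\le K$ be prescribed. By the intermediate value theorem, rotating $r_ku_\perp$ through an angle $O(1/L)$ gives a regressor $\varphi_k$ with $\varphi_k^\top(\theta_k-\hat\theta_k)=\varepsilon_k$ exactly. We take the smallest such rotation.

Then $w_k=\bar w_ku_\perp+O(1/L)$. While the parameter is held fixed, (3) and (9) give
$$x_{k+1}=x_k+H\bar w_k+O(1/L),\qquad U_{k+1}=U_k-2a\bar\Gamma_k+O(1/L).\tag{17}$$
Here $\bar\Gamma_k$ is computed from the entire past of $\bar w$. We call (17) without its error terms the *scalar system*.

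An *idle step* has $r_k=1$ and $\varepsilon_k=v_{k+1}=0$, so that $w_k=0$. It only requires $\varphi_k\perp\theta_k-\hat\theta_k$, and is therefore available for any position of $\theta_k$.

*Step 2: pulses.* A *pulse* consists of $2n_0+1$ steps, all with $r_k=1$:

- $n_0$ idle steps;
- one step with $(\varepsilon_k,v_{k+1})=(0,\pm\sigma)$ and a fair random sign (first kind), or with $(\varepsilon_k,v_{k+1})=(\sigma,0)$ (second kind);
- $n_0$ noise-free steps, each with $\bar w_k$ equal to $-1/n_0$ times that of the middle step.

In the scalar system, a pulse leaves $x$ unchanged. The sum of $\bar\Gamma_k$ over the pulse is $-a\sigma^2/2$ for the first kind and $(1-a/2)\sigma^2$ for the second, up to an error of at most
$$K\Big(\frac1{n_0}+\sum_{j>n_0}|t_j|\Big),$$
where $K$ does not depend on $n_0$. This holds for every past and both signs.

Since $0<a<2$, we can fix $n_0$ and constants $0<k_1\le k_2$ such that the first kind raises $U$, and the second kind lowers $U$, by an amount in $[k_1,k_2]$.

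*Step 3: rounds.* We maintain a target value $U^*$. Initially $\theta_0=Ru$, $z_0=0$ and $U^*=R^2$. A *round* starts with
$$|x|\le1,\qquad|U-U^*|\le k_2+1.\tag{18}$$
Its decisions are based on the scalar system, started from the true values of $x$ and $U$. It has three phases.

1. Run the first $T$ steps of the program with fresh noise.
2. Return $x$ to zero in $\lceil|x|/H\rceil$ noise-free steps with $r_k=1$ and $|\bar w_k|\le1$.
3. Lower $U^*$ by $2(1-2\eta)qT$. Apply pulses that move $U$ toward $U^*$ until $|U-U^*|\le k_2$.

Because $\sum_jj|t_j|<\infty$, the earlier history changes the sum of $\bar\Gamma_k$ over phase 1 by at most $K$. Each step of phase 2 changes $U$ by at most $K$. Since $ab=q$, phases 2 and 3 together take at most
$$K\Big(1+\Big|\sum_{k<T}\bar w_k\Big|+\Big|\sum_{k<T}\bar\Gamma_k-bT\Big|+\eta T\Big)\tag{19}$$
steps. The sums in (19) refer to the program run in isolation on the noise of this round.

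The variables (19) are i.i.d. across rounds and bounded by $KT$. Their mean is at most $K\eta T+o(T)$ as $T\to\infty$. A round thus has at most $KT$ steps, so the errors in (17) add up to $O(1/L)$. For large $L$, (18) holds again when the round ends.

*Step 4: moving the parameter.* If $q=0$, the parameter stays fixed and $U^*=R^2$ forever.

Suppose $q>0$. Whenever a round ends with $U^*\le\eta^2R^2$, move the parameter along the diagonal to the opposite corner of $\mathcal D$. Use $\max\{1,\lceil2R/J\rceil\}$ idle steps for this, and then reset $U^*=U$.

The point $z$ stays fixed during the move. Hence $\sqrt U$ changes from $\eta R+O(1/L)$ to $(2-\eta)R+O(1/L)$. For large $L$, the number of steps before the next move is at least
$$T\cdot\frac{4(1-\eta)R^2-O(1)}{2(1-2\eta)qT}\ge\frac{2R^2}q .$$
Each move has length $2R$, so the mean drift is at most $q/R=\xi$. The moves occupy a fraction $O(1/L)$ of the time.

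During every round, $x=O(1)$ and
$$\eta R-O(1/L)\le\sqrt U\le(2-\eta)R+O(1/L).$$
Since $z$ moves by bounded steps, it cannot pass the corner $\theta_k$. So (16) holds at every step of every round, by induction, once $L$ is large. The data satisfy Assumptions 1 and 2.

*Step 5: the error.* The sums of $e_k^2$ over phase 1 are i.i.d. across rounds, with mean $(\sigma^2+Q)T+o(T)$. The strong law of large numbers and (19) give, almost surely,
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}e_k^2\ge\frac{\sigma^2+Q+o_T(1)}{1+K\eta+o_T(1)+O(1/L)} .$$
Let $L\to\infty$, then $T\to\infty$, and finally $\eta\to0$. ∎

### C.2 Choosing the programs

Let $F(\omega)=\sum_{j\ge0}F_je^{\mathrm ij\omega}$ have real, absolutely summable coefficients, with $F_0=1$. For $A\ge0$ and $\omega_0\in(0,\pi)$, consider the program
$$r_k=1,\qquad\varepsilon_k=\sum_{j=1}^kF_jv_{k+1-j}+A\cos(\omega_0k).$$
Its gain and cost are
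$$Q=\sigma^2\Big(\int|F|^2-1\Big)+\frac{A^2}2,\qquad B=Q-\sigma^2\int f|F|^2-f(\omega_0)\frac{A^2}2.\tag{20}$$
If only finitely many $F_j$ and $t_j$ are nonzero, the three required limits follow from the law of large numbers for bounded, finitely dependent variables. The general case follows by truncation, which changes all terms by uniformly small amounts.

**Proof of Theorem 3, parts 2 and 3.** We first prove the bound $\Psi_h(\sigma^2,b)$ for $\rho<1$.

For $\tau\in(\rho,1]$, take $F=1/W_\tau$ and $A=0$. Denote the gain by $Q_\tau\ge0$ and the cost by $B_\tau$. By (11), $(\tau-f)|F|^2=G(\tau)$, so (20) gives
$$B_\tau=(1-\tau)Q_\tau-\sigma^2[\tau-G(\tau)].$$
Hence $B_1<0\le b$, and for $\tau<1$,
$$Q_\tau+\frac{b-B_\tau}{1-\tau}=\frac{\sigma^2[\tau-G(\tau)]+b}{1-\tau}\ge\Psi_h(\sigma^2,b).\tag{21}$$
If $B_\tau=b$ for some $\tau\in(\rho,1)$, Lemma 2 and (21) prove the bound.

Otherwise, continuity gives $B_\tau<b$ for all such $\tau$. Add a cosine with $A^2/2=(b-B_\tau)/(1-f(\omega_0))$. The cost becomes $b$, and by (21) the gain is
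$$Q_\tau+\frac{b-B_\tau}{1-f(\omega_0)}\ge\frac{1-\tau}{1-f(\omega_0)}\,\Psi_h(\sigma^2,b).$$
Apply Lemma 2, and let $\tau$ and $f(\omega_0)$ tend to $\rho$.

For the remaining claims, fix $\omega_0\in(0,\pi)$ with $f(\omega_0)<1$. Such a frequency exists because $\int f=a/2<1$. Consider the program that repeats the following block, with the sign alternating between blocks:

- $n^2$ steps with $(r,\varepsilon)=(r_*,0)$;
- $n$ steps with $(r,\varepsilon)=(1,\pm A\cos(\omega_0i))$, for $0\le i<n$.

The average of $\bar w_k$ tends to zero. In $\bar\Gamma_k$, the terms linear in the noise and the products of distinct noise variables also average to zero. The squares of the noise contribute $-\kappa a\sigma^2/2+O(1/n)$ to the cost.

In each block, $\sum\varepsilon_k^2=A^2[n/2+O(1)]$. The deterministic terms of $\bar\Gamma_k$ sum to $A^2[n(1-f(\omega_0))/2+O(1)]$. These constants do not depend on $n$ or $A$. The cost is therefore
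$$Q\,[1-f(\omega_0)+O(1/n)]-\kappa a\sigma^2/2+O(1/n).$$
For large $n$, choose $A$ so that the cost equals $b$. Applying Lemma 2 and letting $n\to\infty$ gives
$$\liminf_{L\to\infty}\mathcal E\ge\frac{\kappa a\sigma^2/2+b}{1-f(\omega_0)} .$$
By continuity, we can let $f(\omega_0)$ tend to $\min\{\rho,1\}$ through values below $1$. The right side tends to $\Lambda$ if $\rho<1$, and to infinity otherwise. ∎

**Proof of Theorem 2.** The bound $\Lambda$ is part of Theorem 3. For the other bound, let $\gamma$ solve (5) with $(S,B)=(\sigma^2,b)$, and take
$$F(\omega)=\frac{1-\beta e^{\mathrm i\omega}}{1-\gamma e^{\mathrm i\omega}},\qquad A=0 .$$
Then $F_j=(\gamma-\beta)\gamma^{j-1}$ for $j\ge1$. By (4) and (20),
$$Q=\frac{\sigma^2(\gamma-\beta)^2}{1-\gamma^2}=\Psi(\sigma^2,b),\qquad B=Q-\frac{\sigma^2s^2}{1-\gamma^2}=b .$$
Lemma 2 gives the lower bound, and Theorem 1 then gives the limit. For $q=0$ we have $\gamma=\beta+s$, which yields (6). ∎

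## Appendix D. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** For LMS, $z_k=\hat\theta_k$, $f\equiv a/2$ and $G(\tau)=\tau-a/2$. Hence $\Psi_h(\kappa\sigma^2,b)=\Lambda=\mathcal E_{\rm LMS}(a)$, and Theorem 3 gives the limit.

For any other filter, $t_j\ne0$ for some $j\ge1$. Then $f$ is nonconstant with mean $a/2$, so $\rho>a/2$. Parts 2 and 3 of Theorem 3 give the strict inequality.

Finally, the equation $\mathcal E_{\rm LMS}(a)=E$ is equivalent to $(E+\kappa\sigma^2)a^2-2Ea+2q=0$. For $q>0$, the smallest $E>0$ for which it has a real root satisfies $E^2=2q(E+\kappa\sigma^2)$. That root is $a=E/(E+\kappa\sigma^2)\in(0,1)$. ∎

**Proof of Proposition 1.** Here $\alpha_k=\bar\mu$ and $\|w_k\|=\bar\mu|e_k|$. Let $\theta$ be the parameter. By (9) and (10),
$$0\le\|z_n-\theta\|^2=\|\theta\|^2-2a\sum_{k<n}\Gamma_k\le\|\theta\|^2+2a\sum_{k<n}(\rho e_k^2-e_k\varepsilon_k).\tag{22}$$
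Let $Y$ be the upper limit in the proposition. Taking expectations in (22) gives $Y\le\rho\sigma^2/(1-\rho)\le K\bar\mu\sigma^2$.

By linearity, $\varepsilon_k=\mathbb E\varepsilon_k+\sum_{i<k}\psi_{ki}v_{i+1}$ with deterministic coefficients. The sequence $(\psi_{ki})_{k>i}$ is the response when $\theta=0$ and the only nonzero noise value is $v_{i+1}=1$.

Applying (22) to this response gives $\sum_k\psi_{ki}^2\le\rho/(1-\rho)\le1$ and $\|z_n\|^2\le2a\rho$. Thus $\|w_k\|\le\bar\mu$ along the response, and (3) gives $|\psi_{ki}|\le K\bar\mu$.

For the original data and $j\ge1$,
$$\mathbb E[e_ke_{k-j}]=\mathbb E[\varepsilon_k\varepsilon_{k-j}]+\psi_{k,k-j}\,\mathbb Ev_{k-j+1}^2 .$$
Hence, uniformly in $j$,
$$\frac1n\sum_{j\le k<n}\big|\mathbb E[e_ke_{k-j}]\big|\le\frac1n\sum_{k<n}\mathbb E\varepsilon_k^2+K\bar\mu\sigma^2 .$$
Now take expectations in $\sum_{k<n}\Gamma_k\le\|\theta\|^2/(2a)$, using (8) and the fact that the regressors are deterministic. We obtain
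$$Y\le\frac a2(Y+\sigma^2)+\bar\mu\,(Y+K\bar\mu\sigma^2)\sum_{j\ge1}|t_j| .$$
Inserting $Y\le K\bar\mu\sigma^2$ on the right proves the claim. ∎

## References

Alacaoglu, A., Malitsky, Y., Mertikopoulos, P., and Cevher, V. (2020). A new regret analysis for Adam-type algorithms. *ICML*.

Banman, K., Peet-Pare, L., Hegde, N., Fyshe, A., and White, M. (2022). Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. *ICLR*. arXiv:2203.11992.

Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7(3).

Ghadimi, E., Feyzmahdavian, H. R., and Johansson, M. (2015). Global convergence of the heavy-ball method for convex optimization. *European Control Conference*.

Hassibi, B., Sayed, A. H., and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44(2).

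Jin, Y., Zheng, X., and Guo, L. (2026). Momentum LMS theory beyond stationarity: Stability, tracking, and regret. arXiv:2602.11995.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1).

Megretski, A. and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 3(3).

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5).

Roy, S. and Shynk, J. J. (1990). Analysis of the momentum LMS algorithm. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 38(12).

Sahu, S., Hogan, C. J., and Wells, M. T. (2026). On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.

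Sethares, W. A., Lawrence, D. A., Johnson, C. R., and Bitmead, R. R. (1986). Parameter drift in LMS adaptive filters. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 34(4).

Tsakalis, K. S. (1997). Bursting scenaria in adaptive algorithms: Performance limitations and some remedies. *Kybernetika*, 33(1).

Tugay, M. A. and Tanik, Y. (1989). Properties of the momentum LMS algorithm. *Signal Processing*, 18(2).

Ugrinovskii, V., Petersen, I. R., and Shames, I. (2022). Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems. arXiv:2202.02914.

Yuan, K., Ying, B., and Sayed, A. H. (2016). On the influence of momentum acceleration on online learning. *Journal of Machine Learning Research*, 17.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
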